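# Beyond the Randomized Hadamard Transform: optimal mixing with $o(n^2)$ bits in distributed regression on a two-cluster Gaussian mixture

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Yang apply a Randomized Hadamard Transform (RHT) before splitting a linear regression equally over $K$ machines. For $n$ rows drawn from the mixture $(1-a)\mathcal N(0,\Sigma)+a\mathcal N(\mu,c\Sigma)$, they show that averaging the local least squares estimators has relative efficiency tending to 1 when the dimension $p$ is fixed. They leave open the case of $p$ proportional to $n$.

We determine how far their method can be improved when $K,a,c$ are fixed, $p/n\to\gamma\in(0,1/K)$, and $\Sigma$ has bounded condition number. We allow any scalar averaging weights and any orthogonal mixing of the rows selected with $o(n^2)$ bits of information about the design. The best limiting efficiency is an explicit number $E^\star$, strictly between the RHT value $(1-K\gamma)/(1-\gamma)$ and 1. It is attained with equal weights by a rule that reads one bit per row. The optimal rule removes the difference of scales completely exactly when $Ka(1-a)\ge1$, or when $a$ or $1-a$ lies in the orbit of $0$ under $\theta\mapsto1/(K(1-\theta))$. For $K\ge4$ the curve $a\mapsto E^\star$ has infinitely many corners. For $\mu=0$ we also find the exact finite-sample optimum over mixings and weights that depend on the cluster labels.

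## 1. INTRODUCTION

One-shot distributed regression gives each of $K$ machines $n/K$ rows, computes ordinary least squares (OLS) on each, and averages the results. Its relative efficiency is the risk of global OLS divided by the risk of the average. Dobriban and Sheng [6] showed that for homogeneous data with $p/n\to\gamma$ this efficiency tends to $(1-K\gamma)/(1-\gamma)$. They also computed it for partitions of rows with unequal scales, where it can be much lower.

Zhang and Yang [16] proposed to even out the scales by an RHT. They proved that the efficiency tends to 1 for a two-cluster Gaussian Mixture Model (GMM) with $p$ fixed, and asked about proportional dimension.

In proportional dimension the existing benchmark is a random rotation. Dobriban and Liu [5] showed that Hadamard and Haar sketches have the same limiting variance, which again gives efficiency $(1-K\gamma)/(1-\gamma)$. They also analysed leverage sampling for a single sketch. Epperly and Webber [7] proved that a Haar sketch is minimax optimal among data-oblivious sketches. Yang et al. [15] computed the loss of Gaussian sketches on a given partition. These works do not optimize over mixings that look at the data. In a high-dimensional GMM this matters, because the norm of a row reveals its cluster.

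Our contribution is to solve this optimization problem for the model of [16], in the proportional regime of Assumption (P) below. We prove a risk lower bound for every orthogonal mixing chosen with $o(n^2)$ bits of information about the design, and we construct a matching rule that uses $n$ bits. The gain over the RHT is always strict, and for suitable parameters it is an arbitrarily large factor.

In short, one bit per row improves on the RHT, and further information is of no asymptotic use until it reaches order $n^2$ bits.

Our construction comes from frame theory. Kruglyak, Rabanovich and Samoilenko [10] determined which multiples of the identity are sums of $K$ projections. Our set $\mathcal F_K$ is their set divided by $K$, and the same recursion appears earlier in Popa's work on subfactors [13]. We use the two complements and the "spectral tetris" construction of Casazza et al. [3]; see Fickus, Mayo and Watson [8] for the real case.

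The lower bound needs the flattest possible diagonal blocks of a projection when scalar blocks do not exist. Massey [11] describes block compressions in general through Horn–Klyachko inequalities, and Massey, Ruiz and Stojanoff [12] study a related minimization for fusion frames. We identify the extremal spectrum explicitly, by an induction in the spirit of reflection functors [2]. The probabilistic tools are a deterministic equivalent from [6] and Gaussian concentration at speed $n^2$, as in Guionnet and Zeitouni [9].

## 2. MAIN RESULT: THE OPTIMAL EFFICIENCY OF MIXING ON EQUAL PARTITIONS

Let $Y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times p}$ and $\epsilon\sim\mathcal N(0,I_n)$ is independent of the design. Let $K\ge2$ and $n=Km$.

**Definition 1 (GMM design).** Fix $a\in(0,1)$ and $c>1$. The labels $q_1,\dots,q_n$ are i.i.d. with Bernoulli law $\mathrm{Ber}(a)$. Put $Q=\operatorname{diag}(q)$, $s(x)=1+(c-1)x$ and $\Gamma=s(Q)$. The design is
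$$X=\Gamma^{1/2}Z\Sigma^{1/2}+q\mu^\top,$$
where $Z$ is an independent standard Gaussian matrix, $\Sigma\succ0$ and $\mu\in\mathbb R^p$.

This is the model of [16] with $a=a_2$, except that $\mu$ is unrestricted.

**Assumption (P).** $K,a,c$ are fixed, $n\to\infty$, $p/n\to\gamma\in(0,1/K)$, and the condition number of $\Sigma$ is at most a constant $\kappa$.

### 2.1 Mixing rules and relative efficiency

Split an orthogonal $n\times n$ matrix $O$ into blocks $O_1,\dots,O_K$ of $m$ rows. Machine $i$ receives $X_i=O_iX$ and $O_iY$, and returns its OLS estimator $\hat\beta_i$. The final estimator is $\hat\beta_w=\sum_iw_i\hat\beta_i$, with scalar weights summing to 1.

**Definition 2 ($b$-bit rule).** A random seed $\omega$, independent of the data, determines a list of at most $2^b$ orthogonal matrices. An arbitrary measurable function of $(X,\omega)$ selects $O$ from the list.

The RHT uses no bits. Every partition of the rows uses $O(n)$ bits, however it is computed from $X$. So does a Hadamard transform with optimized signs and partition. Any rule based on row norms and leverage scores, each rounded to $O(\log n)$ bits, uses $O(n\log n)$ bits.

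Given $(X,\omega)$, the noise $O\epsilon$ is standard Gaussian, so the risk of $\hat\beta_w$ is $\sum_iw_i^2\operatorname{tr}(X_i^\top X_i)^{-1}$. As in [6, Section 3.2], the efficiencies with equal and with optimal weights are
$$E_{\rm eq}=\frac{K^2\operatorname{tr}(X^\top X)^{-1}}{\sum_i\operatorname{tr}(X_i^\top X_i)^{-1}}\ \le\ E_{\rm opt}=\sum_{i=1}^K\frac{\operatorname{tr}(X^\top X)^{-1}}{\operatorname{tr}(X_i^\top X_i)^{-1}}.\tag{2.1}$$

### 2.2 The optimal value

**Definition 3 (flat proportions).** Let $\theta_0=0$ and $\theta_{j+1}=1/(K(1-\theta_j))$, stopping if the value 1 is reached. Put
$$\mathcal F_K=\{\theta_j\}_j\cup\{1-\theta_j\}_j\cup\{x\in[0,1]:Kx(1-x)\ge1\}.$$
For $x\in[0,1]$, let $x_-\le x\le x_+$ be the nearest points of $\mathcal F_K$ on each side. Let $\nu_x$ be the probability law on $\{x_-,x_+\}$ with mean $x$.

Thus $\mathcal F_2=\{0,\frac12,1\}$ and $\mathcal F_3=\{0,\frac13,\frac12,\frac23,1\}$. For $K\ge4$, the sequence $0,\frac1K,\frac1{K-1},\frac{K-1}{K(K-2)},\dots$ increases to the smaller root of $Kx(1-x)=1$.

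The set $\mathcal F_K$ is closed. It contains every $j/K$, since $j(K-j)\ge K$ for $2\le j\le K-2$. For continuous $\varphi$, the function $x\mapsto\int\varphi\,d\nu_x$ is the linear interpolant of $\varphi$ on $\mathcal F_K$. Hence $\nu_x$ is weakly continuous in $x$.

For a law $\nu$ on $[0,1]$ and $\rho\in(0,1)$, let $\tau(\nu,\rho)>0$ solve
$$\int\frac{s(x)}{s(x)+\tau}\,d\nu(x)=\rho.\tag{2.2}$$
The left side strictly decreases in $\tau$, so the solution is unique and continuous in $(\nu,\rho)$. For a two-point law, (2.2) is a quadratic equation. Define
$$\tau_0=\tau(\mathrm{Ber}(a),\gamma),\qquad\tau_\star=\tau(\nu_a,K\gamma),\qquad E^\star=\frac{K\tau_\star}{\tau_0}.$$

**Theorem 1 (main result).** *Assume (P).*

(a) *For every sequence of $b$-bit rules with $b=o(n^2)$ and every $\delta>0$,*
$$\Pr\{E_{\rm opt}>E^\star+\delta\}\to0.$$

(b) *The flattening rule of Remark 1 uses at most $n$ bits and satisfies $E_{\rm eq}\to E^\star$ in probability.*

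**Corollary 1.** *Assume (P).*

(a) *For the RHT, along orders $n$ that admit a Hadamard matrix, $E_{\rm eq}$ and $E_{\rm opt}$ tend in probability to $E_H=(1-K\gamma)/(1-\gamma)$. Moreover $E_H<E^\star<1$.*

(b) *There is $\delta>0$ such that every rule that only partitions the rows, even with full knowledge of $X$, has $E_{\rm eq}\le E^\star-\delta$ with probability tending to 1. If $Ka\notin\mathbb Z$, the same holds for $E_{\rm opt}$.*

(c) *We have $E^\star\le s(a)(1-K\gamma)/(\gamma\tau_0)$, with equality if and only if $a\in\mathcal F_K$. The function $a\mapsto E^\star$ has a corner at each isolated point of $\mathcal F_K$ in $(0,1)$. For $K\ge4$ there are infinitely many.*

(d) *If $a=1/K$, then $E^\star\to1$ as $c\to\infty$. Hence $E^\star/E_H$ is unbounded over the parameters, for every $K\ge2$.*

For a centred mixture with known labels, the optimality is exact at each sample size. For $\mathbf b\in(0,\infty)^k$ with $k\ge p+2$, put
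$$V(\mathbf b)=p^{-1}\,\mathbb E\operatorname{tr}\big(Z_k^\top\operatorname{diag}(\mathbf b)Z_k\big)^{-1},$$
where $Z_k$ is a $k\times p$ standard Gaussian matrix.

**Theorem 2 (finite samples).** *Let $\mu=0$, $m\ge p+2$, and let $\Sigma\succ0$ be arbitrary. Condition on the labels and put $x=n^{-1}\sum_rq_r$. There is a vector $\lambda^\star\in[0,1]^m$ with empirical law $\nu_x$. Over all $O$ and $w$ that depend only on the labels and a seed,*
$$\min\mathbb E\big[\|\hat\beta_w-\beta\|^2\mid q\big]=\frac{\operatorname{tr}\Sigma^{-1}}K\,V(s(\lambda^\star))\ \ge\ \frac{\operatorname{tr}\Sigma^{-1}}{s(x)\,(n-K(p+1))}.$$
*Equal weights attain the minimum, and the inequality is an equality exactly when $x\in\mathcal F_K$. For fixed $p,K,c$, the conditional risk of global OLS divided by this minimum is*
$$1-\frac{p+1}{n\,s(x)^2}\Big(K\!\int s^2d\nu_x-\int s^2d\,\mathrm{Ber}(x)\Big)+O(n^{-3/2}).$$

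### 2.3 The flattening rule and the two rules of Zhang and Yang

**Remark 1.** We compare three rules.

1. **Uniform partition.** Split the rows uniformly at random into $K$ equal sets.
2. **RHT partition.** Multiply by $H_nD$, where $H_n$ is a normalized Hadamard matrix and $D$ is a diagonal matrix of random signs. Then use a uniform partition.
3. **Flattening rule.** Fix integers $L\to\infty$ with $L=o(n)$.
   - Mark a row if its squared norm exceeds $\|X\|_F^2/n$. Let $\hat x$ be the marked fraction and $h_0=\lfloor KL\hat x\rfloor$.
   - In index order, form as many disjoint groups as possible, each with $h_0$ marked rows followed by $KL-h_0$ unmarked rows.
   - Apply to each group the $KL\times KL$ orthogonal matrix that Theorem 3(a) below provides for $\operatorname{diag}(I_{h_0},0)$. Send its $i$th block of $L$ rows to machine $i$.
   - Split the remaining rows evenly, in index order.

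The third rule needs no knowledge of $a,c,\mu$ or $\Sigma$. Its small matrix depends only on $(K,L,h_0)$. Given that matrix, the rule takes $O(npL)$ operations, and $L$ may grow arbitrarily slowly.

**Remark 2 (the order $n^2$ is sharp).** Let $U$ be an orthonormal basis matrix for the range of $X$. Since $m\ge p$, some orthogonal $O'$ has $O_i'U=K^{-1/2}\binom{I_p}{0}$ for every $i$. Fix $0<\delta<K^{-1/2}$ and round $O'$ to a $\delta$-net of the orthogonal group in operator norm, of size at most $(3/\delta)^{n^2}$. Then $X_i^\top X_i\succeq(K^{-1/2}-\delta)^2X^\top X$, so $E_{\rm eq}\ge(1-\delta\sqrt K)^2$. Thus Theorem 1(a) fails with $O(n^2)$ in place of $o(n^2)$.

## 3. THE GEOMETRY BEHIND FLATTENING A GMM

Suppose $O$ depends only on the labels. Apart from the mean, machine $i$ then sees a Gaussian matrix whose covariance across rows is $s(O_iQO_i^\top)$. Its risk is smallest when this covariance is close to scalar. So we ask how flat the $K$ diagonal blocks of a projection can be.

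**Theorem 3 (flattest diagonal blocks).** *Let $Q$ be an orthogonal projection of rank $h$ on $\mathbb R^{Km}$, and put $x=h/(Km)$. There is a nonincreasing vector $\lambda^\star\in[0,1]^m$ with empirical law $\nu_x$, and the following hold.*

(a) *For some orthogonal $O$, every block $O_iQO_i^\top$ has spectrum $\lambda^\star$.*

(b) *Let $O$ be any orthogonal matrix, and let $\lambda_i$ be the spectrum of $O_iQO_i^\top$. For every symmetric concave $\Psi:[0,1]^m\to\mathbb R$,*
$$\frac1K\sum_{i=1}^K\Psi(\lambda_i)\le\Psi(\lambda^\star).$$

### 3.1 Flat types and forced splittings

A *type* is a pair of integers $d=(h,m)$ with $0\le h\le Km$. If $m>0$, its *ratio* is $h/(Km)$. It is *flat* if some rank-$h$ orthogonal projection on $(\mathbb R^m)^K$ has all diagonal blocks equal to $\frac h{Km}I_m$.

Let $d'=(h',m')$ and $d''=(h'',m'')$ be types with sum $(h,m)$. We call the ordered pair $(d',d'')$ *forced* if it has the following property.

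> **(F)** For every $h$-dimensional subspace $\mathcal H\subset(\mathbb R^m)^K$, there are $m'$-dimensional subspaces $W_i\subset\mathbb R^m$ such that $\dim\big(\mathcal H\cap\bigoplus_iW_i\big)\ge h'$.

**Lemma 1.** *Let $d$ be a type with ratio $x$. If $x\in\mathcal F_K$, then $d$ is flat. Otherwise $d=d'+d''$, where $d'$ and $d''$ are flat types with ratios $x_+$ and $x_-$, and $(d',d'')$ is forced.*

The first assertion is the known existence theorem for tight fusion frames [3, 8]. The second says that the splitting used by the construction is also an obstruction for every other projection. Appendix A proves both.

### 3.2 Proof of Theorem 3

Arrange each $\lambda_i$ in nonincreasing order and put $\bar\lambda=K^{-1}\sum_i\lambda_i$. Its entries have mean $x$, and concavity gives $K^{-1}\sum_i\Psi(\lambda_i)\le\Psi(\bar\lambda)$. By symmetry and concavity, replacing any set of coordinates by their average cannot decrease $\Psi$. If $x\in\mathcal F_K$, this proves (b), and (a) follows from Lemma 1.

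Suppose $x\notin\mathcal F_K$, and take $d',d''$ from Lemma 1. Let $\lambda^\star$ have $m'$ entries $x_+$ followed by $m''$ entries $x_-$. The direct sum of the two flat projections has rank $h$, and each of its diagonal blocks has spectrum $\lambda^\star$. Projections of equal rank are orthogonally conjugate, so (a) follows.

For (b), apply (F) to the range $\mathcal H$ of $P=OQO^\top$. Write $W=\bigoplus_iW_i$, and let $\Pi_W$ denote the projection onto $W$. Ky Fan's maximum principle gives
$$K\sum_{j\le m'}\bar\lambda_j\ \ge\ \sum_i\operatorname{tr}(\Pi_{W_i}O_iQO_i^\top)=\operatorname{tr}(\Pi_WP)\ \ge\ \dim(W\cap\mathcal H)\ \ge\ h'=Km'x_+.$$
Average the first $m'$ entries of $\bar\lambda$, and separately the last $m''$. The resulting vector $\tilde\lambda$ has mean $x$, and its first value is at least $x_+$. Therefore $\lambda^\star$ lies on the segment from $\tilde\lambda$ to $x\mathbf 1$. Since $\Psi(x\mathbf 1)\ge\Psi(\tilde\lambda)$, concavity gives $\Psi(\lambda^\star)\ge\Psi(\tilde\lambda)\ge\Psi(\bar\lambda)$. ∎

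## 4. PROOF OF THEOREM 1 (MAIN RESULT)

For a positive definite $k\times k$ matrix $B$ with $k>p$, let $\tau(B)>0$ solve $\operatorname{tr}[B(B+\tau I)^{-1}]=p$. If $B=s(C)$ and $C$ has spectral law $\nu$, then $\tau(B)=\tau(\nu,p/k)$. If $I\preceq B\preceq cI$, then
$$(k-p)/p\le\tau(B)\le c\,(k-p)/p.\tag{4.1}$$

We use three known results.

**Fact 1** ([6, Theorem 4.1], Gaussian case). *Let $p\to\infty$ with $k/p$ tending to a limit in $(1,\infty)$. Let $G\in\mathbb R^{k\times p}$ have i.i.d. $\mathcal N(0,B)$ columns, where $B$ is deterministic and $I\preceq B\preceq cI$. Then $\operatorname{tr}(G^\top G)^{-1}-1/\tau(B)\to0$ in probability.*

This holds along every sequence of matrices $B$, so it is uniform in $B$.

**Fact 2** (Gaussian concentration; see [4]). *If $f$ is $\ell$-Lipschitz and $Z$ is standard Gaussian, then $\Pr\{|f(Z)-\mathbb Ef(Z)|>t\}\le2e^{-t^2/(2\ell^2)}$.*

**Fact 3** ([4, Theorem II.13]). *A $k\times p$ standard Gaussian matrix with $k\ge p$ has least singular value at least $\sqrt k-\sqrt p-t$ with probability at least $1-e^{-t^2/2}$.*

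### 4.1 Concentration of the local risk

For a matrix $T\in\mathbb R^{k\times n}$ with orthonormal rows, put
$$R(T)=\frac{p\,\operatorname{tr}(X^\top T^\top TX)^{-1}}{\operatorname{tr}\Sigma^{-1}},\qquad B_T=T\Gamma T^\top.$$

**Lemma 2.** *Assume (P) and fix $\delta>0$. There is $C>0$ such that, for large $n$ and uniformly over the labels and over deterministic $T$ with $k\in\{m,n\}$,*
$$\Pr\{R(T)<1/\tau(B_T)-\delta\mid q\}\le e^{-Cn^2},\qquad\Pr\{R(T)>1/\tau(B_T)+\delta\mid q\}=o(1).$$

*Proof.* Condition on $q$. Put $G=T\Gamma^{1/2}Z$, $v=Tq$ and $\xi=\Sigma^{-1/2}\mu$. Define
$$M=\frac{(G+v\xi^\top)^\top(G+v\xi^\top)}p,\qquad M_0=\frac{G^\top G}p,\qquad A=\frac{\Sigma^{-1}}{\operatorname{tr}\Sigma^{-1}}.$$
Then $R(T)=\operatorname{tr}(AM^{-1})$ and $\operatorname{tr}A=1$. Also $\|A\|_F^2\le\|A\|\le\kappa/p$. For $\eta>0$, put $f(Z)=\operatorname{tr}[A(M_0+\eta I)^{-1}]$.

*Removing the mean.* The difference $(M+\eta I)^{-1}-(M_0+\eta I)^{-1}$ has rank at most 2 and norm at most $1/\eta$. Hence
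$$\big|\operatorname{tr}[A(M+\eta I)^{-1}]-f(Z)\big|\le2\kappa/(p\eta).\tag{4.2}$$

*The least eigenvalue.* Choose $W\in\mathbb R^{(k-1)\times k}$ with orthonormal rows and $Wv=0$. Both $M$ and $M_0$ dominate $(WG)^\top(WG)/p$. The columns of $WG$ are independent centred Gaussians with covariance $WB_TW^\top\succeq I$. By Fact 3, the event
$$\mathcal E=\{M\succeq\ell_0I,\ M_0\succeq\ell_0I\},\qquad\ell_0=\tfrac14\big((K\gamma)^{-1/2}-1\big)^2,$$
has probability $1-o(1)$ uniformly. On $\mathcal E$, adding $\eta I$ to either matrix changes its inverse by at most $\eta/\ell_0^2$ in norm.

*The expectation.* The law of $G$ is invariant under right rotations, so $\mathbb Ef=\mathbb E\,p^{-1}\operatorname{tr}(M_0+\eta I)^{-1}$. This random variable is bounded by $1/\eta$. Fact 1 and the event $\mathcal E$ give
$$|\mathbb Ef-1/\tau(B_T)|\le\eta/\ell_0^2+o(1).\tag{4.3}$$

*The fluctuation.* Differentiation gives
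$$\nabla f=-\tfrac2p\,\Gamma^{1/2}T^\top G(M_0+\eta I)^{-1}A(M_0+\eta I)^{-1}.$$
Since $\|G(M_0+\eta I)^{-1}\|\le\sqrt p/(2\sqrt\eta)$, we obtain $\|\nabla f\|_F\le\sqrt{c\kappa}/(p\eta^{3/2})$. By Fact 2,
$$\Pr\{|f-\mathbb Ef|>\delta/4\}\le2\exp\big(-\delta^2\eta^3p^2/(32c\kappa)\big).\tag{4.4}$$

Take $\eta=\delta\ell_0^2/4$. For large $n$, the right sides of (4.2) and (4.3) are at most $\delta/6$ and $\delta/3$. We always have $R(T)\ge f-\delta/6$, so (4.4) proves the lower tail without using $\mathcal E$. On $\mathcal E$ we have $R(T)\le f+\delta/6+\delta/4$, which proves the upper tail. ∎

### 4.2 No rule with $o(n^2)$ bits exceeds $E^\star$

Condition on $(q,\omega)$. The list of matrices is then deterministic. Apply the lower tail of Lemma 2 to all of its at most $K2^b$ blocks. The total failure probability is at most $K2^be^{-Cn^2}=o(1)$. So, however $O$ is selected,
$$R(O_i)\ge1/\tau(B_{O_i})-o_P(1)\qquad(i=1,\dots,K).\tag{4.5}$$
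Put $x=n^{-1}\sum_rq_r$, which tends to $a$ in probability. Lemma 2 with $T=I_n$ gives $R(I_n)\to1/\tau_0$. By (2.1) and (4.1),
$$E_{\rm opt}\le\frac1{\tau_0}\sum_{i=1}^K\tau(B_{O_i})+o_P(1).$$

As a function of the eigenvalues $\mathbf b\in(0,\infty)^m$, $\tau$ is positive, symmetric and homogeneous of degree one. Its superlevel set
$$\{\tau\ge1\}=\Big\{\sum_j\frac{b_j}{b_j+1}\ge p\Big\}$$
is convex. A positive function that is homogeneous of degree one and has such a convex superlevel set is concave. Since $s$ is affine, Theorem 3(b) applies to $\Psi(\lambda)=\tau(\operatorname{diag}s(\lambda))$. It gives
$$\sum_i\tau(B_{O_i})\le K\,\tau(\nu_x,p/m)\to K\tau_\star$$
in probability. This proves (a).

### 4.3 The flattening rule attains $E^\star$

The rule is a function of the $n$ marks, so it uses at most $n$ bits. We first show that the marks equal the labels with probability tending to 1.

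Given its label, a row has mean squared norm $u_0=\operatorname{tr}\Sigma$ or $u_1=c\operatorname{tr}\Sigma+\|\mu\|^2$. Thus $u_1\ge cu_0$ and $u_0\ge p\|\Sigma\|/\kappa$. The norm of a row is a $\sqrt{c\|\Sigma\|}$-Lipschitz function of a standard Gaussian vector. By Fact 2 its variance is $O(\|\Sigma\|)$, and a union bound gives
$$\max_r\big|\|X_{r,*}\|-\sqrt{u_{q_r}}\big|=O_P\big(\sqrt{\|\Sigma\|\log n}\big).$$
Hence $\|X_{r,*}\|^2=u_{q_r}(1+o_P(1))$ uniformly in $r$. The threshold is therefore $\bar u(1+o_P(1))$, where $\bar u=(1-a)u_0+au_1$. Now $\bar u/u_0\ge1+a(c-1)>1$ and $\bar u/u_1\le a+(1-a)/c<1$. So all marks are correct with probability tending to 1.

It is therefore enough to analyse the rule run on the true labels. Its matrix is deterministic given $q$, so both tails of Lemma 2 apply.

Since $h_0/(KL)\to a$ and $L=o(n)$, the groups cover all but $o_P(n)$ rows. Each $O_iQO_i^\top$ is a direct sum of blocks with spectral law $\nu_{h_0/(KL)}$ and one block of size $o_P(n)$. Its spectral law thus tends to $\nu_a$. Hence $R(O_i)\to1/\tau_\star$ for every $i$, and $E_{\rm eq}\to K\tau_\star/\tau_0$. This proves (b). ∎

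## 5. PARTITIONS AND THE RANDOMIZED HADAMARD TRANSFORM

### 5.1 The limit of the RHT

The value $E_H$ is due to [5]. We verify it for the present model and sampling scheme.

**Fact 4** (Anderson and Farrell [1]). *Let $D_1,D_2$ be independent diagonal matrices with i.i.d. bounded nonnegative entries of fixed laws $\pi_1,\pi_2$. For any normalized Hadamard matrices $H_n$, the spectral law of $D_1^{1/2}H_nD_2H_n^\top D_1^{1/2}$ converges in probability to the free multiplicative convolution $\pi_1\boxtimes\pi_2$.*

The signs commute with $\Gamma$, so $B_{O_i}$ is a uniformly chosen $m\times m$ principal submatrix of $H_n\Gamma H_n^\top$. A uniform $m$-subset can be coupled to a Bernoulli$(1/K)$ subset so that they differ in $o_P(n)$ indices. Hence the spectrum of $B_{O_i}$, padded with zeros to length $n$, has limiting law $\pi\boxtimes\mathrm{Ber}(1/K)$, where $\pi$ is the law of $s(q_1)$.

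Write $\psi_\pi(z)=\int\frac{zt}{1-zt}\,d\pi(t)$. Then $\psi_\pi(-1/\tau_0)=-\gamma$. The limit $\tau_H$ of $\tau(B_{O_i})$ solves the same equation for $\pi\boxtimes\mathrm{Ber}(1/K)$. The $S$-transform of $\mathrm{Ber}(1/K)$ is $(1+w)/(1/K+w)$. Multiplicativity of the $S$-transform [14], at $w=-\gamma$, gives
$$\tau_H=\tau_0\,\frac{1/K-\gamma}{1-\gamma}.\tag{5.1}$$
By Lemma 2, both efficiencies tend to $K\tau_H/\tau_0=E_H$.

### 5.2 Proof of Corollary 1(b)

Put $t(x)=\tau(\mathrm{Ber}(x),K\gamma)$, a continuous and strictly increasing function. Suppose machine $i$ receives a fraction $x_i$ of rows with label 1, and write $t_i=t(x_i)$. By (4.5), up to $o_P(1)$, $E_{\rm opt}$ is at most $K/\tau_0$ times the arithmetic mean $\bar t$ of the $t_i$. The same holds for $E_{\rm eq}$ with the harmonic mean.

The average of the $x_i$ tends to $a$. By compactness, it suffices to show that the relevant mean is strictly below $\tau_\star$ for every $(x_i)\in[0,1]^K$ with average $a$.

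For $u\in[0,1]$, put $s_i(u)=s(\mathbf 1\{u\le x_i\})$ and $\bar\lambda(u)=K^{-1}\#\{i:u\le x_i\}$. Let $\phi(y)=y/(1+y)$. Then
$$K\gamma=\sum_i\frac{t_i}{K\bar t}\int_0^1\phi\Big(\frac{s_i(u)}{t_i}\Big)du\le\int_0^1\phi\Big(\frac{s(\bar\lambda(u))}{\bar t}\Big)du\le\int\phi\Big(\frac{s(x)}{\bar t}\Big)d\nu_a(x).$$
The first inequality is Jensen's. The second holds by concavity, because $\bar\lambda$ has mean $a$ and takes values in $\mathcal F_K$. It is strict unless $\bar\lambda$ has law $\nu_a$. Thus $\bar t\le\tau_\star$.

Suppose $\bar t=\tau_\star$. Equality in Jensen's inequality makes the functions $s_i/t_i$ agree almost everywhere. If some $x_i\in(0,1)$, then all $x_i$ equal $a$, and $\bar\lambda$ has law $\mathrm{Ber}(a)$. This differs from $\nu_a$ because $a_+-a_-\le1/K$, a contradiction.

So every $x_i$ is 0 or 1, which requires $Ka\in\mathbb Z$. In that case the $t_i$ are not all equal, and their harmonic mean is strictly below $\tau_\star$. ∎

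## 6. MERITS OF THE FLATTENING RULE

### 6.1 Strict improvement on the RHT

We complete Corollary 1(a), starting with $\tau_H<\tau_\star$. Equation (2.2) can be written as $\int\frac\tau{s+\tau}\,d\nu=1-\rho$, and this left side increases in $\tau$. By (5.1), it suffices to prove
$$\int\frac{d\nu_a}{s+\tau_H}<\frac{K(1-\gamma)}{\tau_0}=K\int\frac{d\,\mathrm{Ber}(a)}{s+\tau_0}.\tag{6.1}$$
Put $z_0=(1+\tau_0)/(c-1)$ and $z=(1+\tau_H)/(c-1)$. Define
$$g=\Big(\int\frac{d\,\mathrm{Ber}(a)(x)}{x+z_0}\Big)^{-1}=\frac{z_0(z_0+1)}{z_0+1-a}=\frac{\tau_0}{(c-1)(1-\gamma)},$$
and let $y=g-z_0=az_0/(z_0+1-a)\in(0,a)$. Substituting $z_0=g-y$ in the formula for $g$ gives $g(a-y)=y(1-y)$. Equation (5.1) gives $z=g/K-y$. In this notation (6.1) reads $\int(x+z)^{-1}d\nu_a<K/g$.

The law $\nu_a$ is supported in some interval $[l,r]=[j/K,(j+1)/K]$. By convexity,
$$\int\frac{d\nu_a(x)}{x+z}\le\frac{z+l+r-a}{(z+l)(z+r)}.$$
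The two identities above yield
$$K(z+l)(z+r)-g(z+l+r-a)=y(1-y)-K(y-l)(r-y),$$
and it remains to see that this is positive. That is immediate if $y\notin(l,r)$. Otherwise there are three cases.

- If $j=0$, the subtracted term is $y(1-Ky)<y(1-y)$.
- If $j=K-1$, it is $(Ky-K+1)(1-y)<y(1-y)$.
- For other $j$, it is at most $\frac1{4K}$, while $y(1-y)\ge\frac1K(1-\frac1K)$.

Hence $E_H<E^\star$.

Next, every $x\in\mathcal F_K$ is either 0 or at least $1/K$. So $Ks(x)>1$ always, and $Ks(x)>c$ when $x>0$. Therefore
$$\frac{s(x)}{Ks(x)+\tau_0}<\frac{1-x}{1+\tau_0}+\frac{xc}{c+\tau_0}\qquad(x\in\mathcal F_K).$$
Integrating against $\nu_a$ gives $\int\frac s{s+\tau_0/K}\,d\nu_a<K\gamma$. Thus $\tau_\star<\tau_0/K$, that is, $E^\star<1$. ∎

### 6.2 Complete flattening, corners and large inflation

We prove Corollary 1(c) and (d). The function $\varphi_\tau(x)=s(x)/(s(x)+\tau)$ is strictly concave. Jensen's inequality gives $\tau_\star\le s(a)(1-K\gamma)/(K\gamma)$. Equality holds exactly when $\nu_a$ is a point mass, that is, when $a\in\mathcal F_K$.

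Let $a_0\in(0,1)$ be isolated in $\mathcal F_K$. On each side of $a_0$, the function $(a,\tau)\mapsto\int\varphi_\tau\,d\nu_a$ agrees locally with a smooth function that is affine in $a$. At $a_0$ the two smooth functions have the same negative $\tau$-derivative. Their $a$-derivatives are slopes of adjacent chords of $\varphi_\tau$, so they differ. By the implicit function theorem, $\tau_\star$ has different one-sided derivatives at $a_0$. Since $\tau_0$ is smooth in $a$, $E^\star$ has a corner there.

Finally, let $a=1/K$, so that $a>\gamma$. The equation
$$\frac{1-a}{1+\tau_0}+\frac{ac}{c+\tau_0}=\gamma$$
gives $\tau_0\ge c(a-\gamma)/\gamma$. As $c\to\infty$ its first term therefore vanishes, and $\tau_0/c\to(a-\gamma)/\gamma$. By part (c), $E^\star\to a(1-K\gamma)/(a-\gamma)=1$. Meanwhile $E_H$ does not depend on $c$, and it tends to 0 as $\gamma\uparrow1/K$. ∎

### 6.3 Proof of Theorem 2

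Condition on the seed as well. Let $\lambda_i$ be the spectrum of $O_iQO_i^\top$. Rotation invariance on both sides gives
$$\mathbb E\operatorname{tr}(X_i^\top X_i)^{-1}=\operatorname{tr}\Sigma^{-1}\cdot V(s(\lambda_i)).$$
The function $V$ is symmetric, convex and homogeneous of degree $-1$. Thus $1/V$ is homogeneous of degree one with convex superlevel sets, so it is concave. Cauchy–Schwarz and Theorem 3(b) give
$$\sum_iw_i^2V(s(\lambda_i))\ge\Big(\sum_i\frac1{V(s(\lambda_i))}\Big)^{-1}\ge\frac{V(s(\lambda^\star))}K.$$
Equal weights and the matrix of Theorem 3(a) give equality.

In fact $V$ is strictly convex. The map $M\mapsto\operatorname{tr}M^{-1}$ is strictly convex, and distinct vectors $\mathbf b$ give distinct Gram matrices almost surely. Averaging over permutations and using the inverse Wishart mean gives
$$V(s(\lambda^\star))\ge V(s(x)\mathbf 1)=\frac1{s(x)(m-p-1)},$$
with equality exactly when $\lambda^\star$ is constant.

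For the expansion, fix $p$, let $\mathbf b\in[1,c]^k$, and put $t=\sum_jb_j$. Write $Z_k^\top\operatorname{diag}(\mathbf b)Z_k=t(I+\Delta)$. Then
$$\mathbb E\Delta=0,\qquad\mathbb E\Delta^2=(p+1)t^{-2}\|\mathbf b\|^2I,\qquad\mathbb E\|\Delta\|^6=O(k^{-3}).$$
Also $I+\Delta\succeq Z_k^\top Z_k/(ck)$, so inverse Wishart second moments give $\mathbb E\|(I+\Delta)^{-1}\|^2=O(1)$. The identity $(I+\Delta)^{-1}=I-\Delta+\Delta^2-\Delta^3(I+\Delta)^{-1}$ and Cauchy–Schwarz yield
$$V(\mathbf b)=t^{-1}\big(1+(p+1)t^{-2}\|\mathbf b\|^2+O(k^{-3/2})\big).$$
Apply this to $s(q)$ with $k=n$ and to $s(\lambda^\star)$ with $k=m$. The ratio $KV(s(q))/V(s(\lambda^\star))$ has the stated expansion. ∎

## APPENDIX A. LEMMA PROOFS

### A.1 Two reformulations

*A type $(h,m)$ with ratio $x>0$ is flat if and only if $K$ rank-$m$ orthogonal projections on $\mathbb R^h$ sum to $x^{-1}I$.*

Write a flat projection as $UU^\top$, with $U^\top U=I_h$ and row blocks $U_i$. Then $U_iU_i^\top=xI_m$, and the matrices $x^{-1}U_i^\top U_i$ are the required projections. Conversely, take the rows of $U_i$ to be $\sqrt x$ times an orthonormal basis of the $i$th range.

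*Property (F) is equivalent to the following.*

> **(F′)** For all linear maps $A_1,\dots,A_K:\mathbb R^h\to\mathbb R^m$, there is an $h'$-dimensional subspace $\mathcal U$ with $\dim A_i\mathcal U\le m'$ for every $i$.

To get (F) from (F′), use the coordinate maps on $\mathcal H$ and enlarge each $A_i\mathcal U$ to dimension $m'$. For the converse, choose an $h$-dimensional $\mathcal H$ containing the range of $A=(A_1,\dots,A_K)$, and take $W=\bigoplus_iW_i$ from (F). Then $A^{-1}(W)$ is the kernel of a map $\mathbb R^h\to\mathcal H/(\mathcal H\cap W)$, so it has dimension at least $h'$.

### A.2 The two complements

Following [3], define the Naimark and spatial complements
$$\mathsf N(h,m)=(Km-h,\,m),\qquad\mathsf S(h,m)=(h,\,h-m).$$
Both are linear involutions. The first sends the ratio $x$ to $1-x$. We use the second only for $K\ge3$ and ratios in $J=[\frac1{K-1},1]$. There it acts by $\sigma(x)=x/(Kx-1)$, a decreasing involution of $J$.

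**Lemma 3.** *Both complements preserve flatness. If $(e',e'')$ is forced, then $(\mathsf Ne'',\mathsf Ne')$ is forced. So is $(\mathsf Se'',\mathsf Se')$, provided the ratios of $e'$ and $e''$ lie in $J$.*

*Proof.* For flatness under $\mathsf N$, replace the projection $P$ by $I-P$. Under $\mathsf S$, replace each of the $K$ projections in A.1 by its complement.

In each remaining claim, write the new pair as $((h',m'),(h'',m''))$, with sum $(h,m)$.

For $\mathsf N$, we have $e'=(Km''-h'',m'')$. Given $\mathcal H$ of dimension $h$, apply (F) for $(e',e'')$ to $\mathcal H^\perp$. This gives $\widetilde W=\bigoplus_i\widetilde W_i$ with $\dim\widetilde W_i=m''$ and $\dim(\mathcal H^\perp\cap\widetilde W)\ge Km''-h''$. Put $W_i=\widetilde W_i^\perp$. Then
$$\dim(\mathcal H\cap W)=Km-\dim(\mathcal H^\perp+\widetilde W)=h-Km''+\dim(\mathcal H^\perp\cap\widetilde W)\ge h'.$$

For $\mathsf S$, we have $e'=(h'',h''-m'')$ and $e'+e''=(h,h-m)$. Given the maps $A_i$, choose $\mathcal K_i\subset\ker A_i$ of dimension $h-m$. Apply (F′) for $(e',e'')$ to the orthogonal projections $\Pi_i:\mathbb R^h\to\mathcal K_i$. This gives a subspace $\widetilde{\mathcal U}$ of dimension $h''$ with $\dim\Pi_i\widetilde{\mathcal U}\le h''-m''$.

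Put $\mathcal U=\widetilde{\mathcal U}^\perp$, which has dimension $h'$. The space $\mathcal U\cap\mathcal K_i$ is the orthogonal complement of $\Pi_i\widetilde{\mathcal U}$ in $\mathcal K_i$. Its dimension is at least $(h-m)-(h''-m'')=h'-m'$. Hence $\dim A_i\mathcal U\le m'$. ∎

The map $x\mapsto1-x$ preserves $\mathcal F_K$. For $K\ge4$, the map $\sigma$ preserves $\mathcal F_K\cap J$, because
$$\sigma(1-\theta_j)=\theta_{j+2},\qquad K\sigma(x)(1-\sigma(x))-1=\frac{Kx(1-x)-1}{(Kx-1)^2}.$$
The endpoints of $J$ belong to $\mathcal F_K$. Both maps reverse order, so they exchange upper and lower neighbours in $\mathcal F_K$. By Lemma 3, the conclusion of Lemma 1 passes from $\mathsf Nd$ to $d$. It also passes from $\mathsf Sd$ to $d$ when $K\ge4$ and $d$ has ratio in $J$.

### A.3 Proof of Lemma 1

We use induction on $h+m$. If $x>1/2$, then $\mathsf Nd$ is smaller and A.2 applies. So assume $x\le1/2$. Case 1 covers $K=2$, and Cases 1 and 2 cover $K=3$.

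**Case 1: $x\le1/K$.** Take $d'=(h,h)$ and $d''=(0,m-h)$. The first is flat, using $K$ copies of $I_h$ in A.1. The second is flat, using the zero projection. Their ratios are $1/K$ and 0. Property (F′) holds with $\mathcal U=\mathbb R^h$. At either endpoint one summand vanishes, and $d$ itself is flat.

**Case 2: $K\ge3$ and $1/K<x\le1/(K-1)$.** Put $u=h-m>0$ and $y=Km-(K-1)h\ge0$. Take
$$d'=(Ku,(K-1)u),\qquad d''=(y,y).$$
These sum to $d$. The type $(Ku,u)$ is flat, using the identity projection, so $d'=\mathsf S(Ku,u)$ is flat with ratio $1/(K-1)$. If $x=1/(K-1)$, then $d=d'$. Otherwise $d''$ is flat with ratio $1/K$.

For (F′), choose a $u$-dimensional subspace of each $\ker A_i$. Choose $\mathcal U$ of dimension $Ku\le h$ containing all of them. Then $\dim A_i\mathcal U\le(K-1)u$.

**Case 3: $K\ge4$ and $1/(K-1)<x<2/K$.** Here $0<h-m<m$. So $\mathsf Sd$ is smaller and A.2 applies.

**Case 4: $K\ge4$ and $2/K\le x\le1/2$.** Here $Kx(1-x)\ge1$, so we must show that $d$ is flat. Put $\alpha=1/x\in[2,K/2]$. If $K=4$, then $h=2m$. We take $P,I-P,P,I-P$ for any rank-$m$ projection $P$ on $\mathbb R^h$.

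For $K\ge5$ we use spectral tetris [3]. Build a list of unit vectors in $\mathbb R^h$ by processing the coordinates $j=1,\dots,h$ in order. On arrival at $j$, the squares of the $j$th coordinates of the listed vectors sum to some $w\in\{0\}\cup(1,2)$. Append $\lfloor\alpha-w\rfloor$ copies of $e_j$. If the remainder $\rho=\alpha-w-\lfloor\alpha-w\rfloor$ is positive, also append
$$\sqrt{\rho/2}\;e_j\pm\sqrt{1-\rho/2}\;e_{j+1}.$$
The outer products of these two vectors sum to $\rho\,e_je_j^\top+(2-\rho)\,e_{j+1}e_{j+1}^\top$.

At $j=h$ the remainder is zero. Indeed, by taking traces, the number of vectors listed is $h\alpha-\rho=Km-\rho$, which must be an integer. We obtain $Km$ unit vectors whose outer products sum to $\alpha I$.

The vectors with nonzero $j$th coordinate are consecutive in the list, and there are at most $\lfloor\alpha\rfloor+3\le K$ of them. So vectors whose positions are congruent modulo $K$ have disjoint supports. Each residue class is therefore an orthonormal system of $m$ vectors. The $K$ corresponding projections sum to $\alpha I$, and $d$ is flat. ∎

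## B. NUMERICAL VALUES

The table evaluates the limiting formulas for equal weights at $\gamma=0.1$; it is not a simulation. The uniform partition has limit $K\tau(\mathrm{Ber}(a),K\gamma)/\tau_0$ by Lemma 2, in agreement with [6, Theorem 5.1].

| $K$ | $a$ | $c$ | $a\in\mathcal F_K$ | Uniform | RHT | $E^\star$ |
|---|---|---|---|---|---|---|
| 8 | 0.2 | 10 | yes | 0.120 | 0.222 | 0.264 |
| 8 | 0.2 | 500 | yes | 0.005 | 0.222 | 0.391 |
| 8 | 0.125 | 500 | yes | 0.015 | 0.222 | 0.789 |
| 4 | 0.2 | 500 | no | 0.023 | 0.667 | 0.983 |

With unequal weights, a partition sorted by cluster can come close to $E^\star$, and it attains $E^\star$ when $Ka$ is an integer. The flattening rule attains $E^\star$ for every $a$ and keeps the equal weights sought in [16].

## C. DISCUSSION

The lower bound concerns scalar averages of local OLS estimators on equal-sized blocks. It does not cover matrix weights or further rounds of communication.

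The closed form relies on having two clusters with proportional covariances, so that the heterogeneity is described by a single projection. With three or more scales, the corresponding question concerns the diagonal blocks of a matrix with several distinct eigenvalues. We do not have an explicit optimum for that case.
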